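# Less Noise, More Samples: Smooth Single Index Models with an Unknown Response Transformation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the single index model of Wang, Yang and Wang, the response depends on a Gaussian covariate through an $s$-sparse projection, and the link has a linear component with probability $\alpha$. Their tests take as input a transformation $\psi$ of the response that correlates with the squared projection. We determine the cost of not being given $\psi$, for a correlation of constant size at any fixed Hermite order $k$.

Let $d^{\Omega(1)}\le s\le\sqrt d$, let the noise level satisfy $d^{-O(1)}\le\sigma\le1$, and let the regression function have variance bounded below. Suppose the links are bounded and have $r$ derivatives bounded by a large enough power of $\log d$. Put $N=\sigma^{-1/r}$. Up to polylogarithmic factors, we prove three results on testing independence.

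1. Without computational constraints, $s$ samples are necessary and sufficient.
2. A polynomial-time test succeeds with $(s^k\sqrt N+(s^kN)^{2/3})\wedge s/\alpha^2$ samples, and low-degree polynomials fail with fewer.
3. The statistical query complexity is $s^kN\wedge s/\alpha^2$, which can be polynomially larger.

We also treat all polynomial-time tests, assuming that continuous LWE is hard. For $\alpha=0$ and Lipschitz links with slope slightly above $\sigma^{-1/6}$, they need order $\sigma^{-2/3}$ samples. Our test attains this up to a factor $s^k\operatorname{polylog}d$.

## 1 Introduction

A single index model ties a response $Y$ to a covariate $X\sim N(0,I_d)$ through one projection $Z=X^\top\beta$ and an unknown link. If $Y$ is correlated with $Z$, an $s$-sparse $\beta$ can be detected from about $s\log d$ samples. Otherwise, efficient procedures use higher moments of $X$, weighted by a transformed response.

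Wang, Yang and Wang [19] interpolate between these cases by mixing two links with weights $\alpha$ and $1-\alpha$. They assume that some $\psi(Y)$ is correlated with $Z^2$. At constant signal-to-noise ratio, they find that about $s^2\wedge s/\alpha^2$ samples are necessary and sufficient for statistical query (SQ) algorithms.

The tests attaining that bound use $\psi$. But $\psi$ depends on the unknown links, and the minimax risk in [19, §B.1] takes a supremum over $\psi$ after the test is chosen. Can the bound be attained without $\psi$?

We show that it cannot, even for smooth links, and we find the rates that replace it. The table gives sample sizes up to polylogarithmic factors for the model of §2.1. It assumes that the derivative scale $L$ is polylogarithmic and at least $\log^4d$. Here $N=\sigma^{-1/r}$, and $k=2$ is the case of [19].

| Tests | $\psi$ given (sufficient) | $\psi$ not given |
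|---|---|---|
| Unrestricted | $s$ | $s$ |
| Polynomial time, with a low-degree lower bound | $s^k\wedge s/\alpha^2$ | $\big(s^k\sqrt N+(s^kN)^{2/3}\big)\wedge s/\alpha^2$ |
| Statistical queries | $s^k\wedge s/\alpha^2$ | $s^kN\wedge s/\alpha^2$ |

Adapting to $\psi$ is therefore statistically free, while its cost in both restricted models can be any power of $d$. Less noise makes the problem harder because it admits links whose signal is visible only at a fine resolution of the response. The SQ model overstates this cost by a polynomial factor. For Lipschitz links with a larger slope, we prove under a lattice assumption that the exponent $2/3$ is optimal among all polynomial-time tests.

**Related Work.** The quadratic barrier in sparse mixed regression is supported by reductions [4] and low-degree bounds [1]. For a fixed link, the generative exponent governs the complexity in both the dense case [9] and the sparse case [7].

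The closest results are the link-agnostic algorithms of [8, 10]. The kernel U-statistic of [8] attains the known-link exponent of $d$, with a constant that depends on the link. Our lower bounds show that, for testing, such constants cannot be uniform over smooth links with bounded signal strength in the models we study. This holds even at generative exponent one.

We borrow several ideas.

- Periodic links and their connection to lattice problems come from [5, 17].
- Hiding informative collisions among heavy elements is the source of the exponent $2/3$ in closeness testing [2, 18].
- Our test combines slicing [16], a normalization like that of [6], and a multiscale search as in [11].
- Gaps between SQ bounds and polynomial-time algorithms are known for tensor PCA [12].

The new construction places a closeness-type problem inside a smooth deterministic link. An unrestricted test can bypass that problem, whereas the tests covered by our lower bounds cannot.

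## 2 Background

### 2.1 Statistical Model

Fix integers $k,r\ge1$ and a constant $\delta>0$. Let $B$ be a sufficiently large constant depending on $k$ and $r$. Throughout, $d\to\infty$ and

$$d^\delta\le s\le\sqrt d,\qquad d^{-1/\delta}\le\sigma\le1,\qquad \log^2d\le L\le d^{1/\delta},\qquad 0\le\alpha\le1. \tag{2.1}$$

We write $N=\sigma^{-1/r}$ and $N_+=LN\wedge\sigma^{-1}$. Constants $c,C$ may depend on $k,r,\delta,B$. The orthonormal Hermite polynomials are denoted by $h_j$.

Let $X\sim N(0,I_d)$ and $Z=X^\top\beta$, where $\|\beta\|_2=1$ and $\|\beta\|_0\le s$. Let $\epsilon\sim N(0,1)$ be independent of $X$. From $n$ independent samples we test

$$H_0: Y\text{ is independent of }X\quad\text{versus}\quad H_1: Y=\begin{cases}f_1(Z)+\sigma\epsilon&\text{with probability }\alpha,\\ f_2(Z)+\sigma\epsilon&\text{otherwise.}\end{cases}$$

Under $H_1$ the links satisfy three conditions.

**(a)** $f_i\in C^r$ and $\|f_i^{(j)}\|_\infty\le BL^j$ for $0\le j\le r$. Also, $\operatorname{Var}(\alpha f_1(Z)+(1-\alpha)f_2(Z))\ge1/B$.

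**(b)** $\mathbb E[Zf_1(Z)]=1$ and $\mathbb E[Zf_2(Z)]=0$.

**(c)** Some $\psi$ with $|\psi|\le B$ satisfies $\mathbb E[\psi(f_i(Z)+\sigma\epsilon)h_k(Z)]\ge1$ for $i=1,2$.

For $k=2$ these alternatives belong to the model of [19] and satisfy its Assumption A.1. Their signal-to-noise ratio is $\sigma^{-2}$.

A test knows the numerical parameters, but not $\beta,f_1,f_2$ or $\psi$. Its risk is its worst type-I error plus its worst type-II error. It is *powerful* if the risk tends to zero and *powerless* if the risk is at least $1-o(1)$.

### 2.2 Computational Models

**Definition 2.1** (Low degree [15]). Let $\mathbb Q$ and $\mathbb P$ be the laws of the sample under priors on $H_0$ and $H_1$. Define
$$\mathrm{Adv}_D=\sup_F\frac{|\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F|}{(\mathbb E_{\mathbb Q}F^2)^{1/2}}.$$
Here $F$ ranges over square-integrable polynomials of degree at most $D$ in the covariates, whose coefficients are arbitrary functions of all the responses.

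**Definition 2.2** (Statistical queries [13]). Given a query $q(X,Y)\in[0,1]$ with mean $\mu$, the oracle with sample size $n$ returns any value within $n^{-1}\vee\sqrt{\mu(1-\mu)/n}$ of $\mu$. An *SQ test* makes $d^{O(1)}$ adaptive queries. Its risk is evaluated against the worst oracle.

**Assumption 2.3** (Continuous LWE). Let $u$ be uniform on the unit sphere of $\mathbb R^m$. Consider samples $(X',\vartheta)$ with
$$X'\sim N(0,I_m),\qquad \vartheta=6\sqrt m\,u^\top X'+m^{-C}e\pmod{2\pi},\qquad e\sim N(0,1).$$
For every constant $C>0$, every polynomial-time algorithm has advantage $o(1)$ in distinguishing these from samples in which $\vartheta$ is uniform and independent of $X'$.

This is the standard problem in rescaled form. Its hardness is supported by a quantum reduction from approximating worst-case lattice problems within polynomial factors [5]. Whenever running time matters, we take the parameter sequences to be efficiently computable.

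## 3 Main Results

### 3.1 Lower Bounds

All statements assume (2.1). We begin with the information-theoretic limit.

**Proposition 3.1.** If $n=o(s/\log d)$, every test is powerless.

*Proof.* Given in §B.2. □

**Theorem 3.2.** Let $1\le D\le s\wedge L/\log^2d$, and put $s_D=(s/D)^k$. If
$$n=o\Big(\big(s_D\sqrt N+(s_DN)^{2/3}\big)\wedge \frac{s}{\alpha^2}\Big),$$
there are priors on $H_0$ and $H_1$ for which $\mathrm{Adv}_D=o(1)$.

*Proof.* Given in §B.3. □

**Theorem 3.3.** Every SQ test is powerless if
$$n=o\Big(\frac{s^kN}{\log^{k+1}d}\wedge\frac{s}{\alpha^2\log d}\Big).$$

*Proof.* Given in §B.4. □

The next bound applies to every efficient algorithm.

**Theorem 3.4.** Suppose Assumption 2.3 holds. Fix $\eta>0$, and let $\alpha=0$ and $L\ge d^\eta$. Every polynomial-time test is powerless if
$$n=o\big(N^{2/3}\wedge d^{-\eta}L\sqrt N\big).$$

*Proof.* Given in §B.5. □

### 3.2 Implications

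Together with the upper bounds in §A, the first three results give the table in §1, on taking $D=\lfloor\log^2d\rfloor$.

**The rate of [19] is not uniform in $\psi$.** Let $k=2$, and take any polynomially bounded $n=o(s/(\alpha^2\log d))$. Theorem 3.3 applies with $\sigma=n^{-r}$ and a small enough $\delta$, although the signal-to-noise ratio is $n^{2r}$. Thus the $s^2$ branch disappears when the test must work for every $\psi$ and every large signal-to-noise ratio. This does not contradict the guarantees in [19] for tests that are given $\psi$.

**Statistical queries give the wrong threshold.** For $\alpha=0$ and polylogarithmic $L$, the test of Theorem A.2 beats the SQ lower bound by a factor of at least $N^{1/3}/\operatorname{polylog}d$.

**The exponent $2/3$ is exact under continuous LWE.** Take $r=1$, $\alpha=0$ and $L=\sigma^{-1/6}d^\eta$. Polynomial-time tests need order $\sigma^{-2/3}$ samples, and $s^k\sigma^{-2/3}\operatorname{polylog}d$ samples suffice. The factor $s^k$ is an arbitrarily small power of $1/\sigma$ when $1/\sigma$ is a large power of $d$. Unrestricted tests need only $O(s\log d+\sigma^{-1/6}d^\eta)$ samples.

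Theorem 3.4 does not recover the dependence on $s$. That dependence is established only in the two restricted models.

## References

[1] G. Arpino and R. Venkataramanan. Statistical-computational tradeoffs in mixed sparse linear regression. COLT, 2023.

[2] T. Batu, L. Fortnow, R. Rubinfeld, W. Smith and P. White. Testing closeness of discrete distributions. J. ACM, 2013.

[3] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

[4] M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. COLT, 2020.

[5] J. Bruna, O. Regev, M. J. Song and Y. Tang. Continuous LWE. STOC, 2021.

[6] S.-O. Chan, I. Diakonikolas, G. Valiant and P. Valiant. Optimal algorithms for testing closeness of discrete distributions. SODA, 2014.

[7] S. Chen, B. Wu, M. Lu, Z. Yang and T. Wang. Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. arXiv:2606.15219.

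[8] A. Damian, J. D. Lee and J. Bruna. The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.

[9] A. Damian, L. Pillaud-Vivien, J. D. Lee and J. Bruna. Computational-statistical gaps in Gaussian single-index models. COLT, 2024.

[10] I. Diakonikolas, G. Iakovidis, D. Kane and L. Ren. Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. arXiv:2505.21475.

[11] I. Diakonikolas, D. Kane and V. Nikishkin. Near-optimal closeness testing of discrete histogram distributions. ICALP, 2017.

[12] R. Dudeja and D. Hsu. Statistical query lower bounds for tensor PCA. JMLR, 2021.

[13] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. J. ACM, 2017.

[14] S. Karlin. *Total Positivity*. Stanford University Press, 1968.

[15] D. Kunisky, A. Wein and A. Bandeira. Notes on computational hardness of hypothesis testing. arXiv:1907.11636.

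[16] K.-C. Li. Sliced inverse regression for dimension reduction. JASA, 1991.

[17] M. J. Song, I. Zadik and J. Bruna. On the cryptographic hardness of learning single periodic neurons. NeurIPS, 2021.

[18] P. Valiant. Testing symmetric properties of distributions. SIAM J. Comput., 2011.

[19] L. Wang, Z. Yang and Z. Wang. Statistical-computational tradeoff in single index models. NeurIPS, 2019.

## A Upper Bounds

None of the tests in this section uses $\psi$. The first searches over links and directions.

**Theorem A.1.** A powerful test exists if $n\ge C(s\log d+L)$.

The efficient test slices the response at every scale. Clip $h_k$ at $\pm R_0$, where $R_0=(C\log d)^{k/2}$. Subtract its Gaussian mean and divide by $2R_0$. Call the resulting function $\xi$, so that $|\xi|\le1$ and $\mathbb E\xi(X_j)=0$.

Let $R$ be a large constant power of two. A *scale* is a partition of $[-R,R)$ into dyadic intervals of a common length between $d^{-C}$ and $R$. There are $O(\log d)$ scales.

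Split the sample into $C\log d$ batches of size $n'$, and put $n_0=1\vee n'/N_+$. For each batch, coordinate $j$ and scale, compute
$$V=\sum_I\frac1{n_I+n_0}\sum_{i\ne i':\ Y_i,Y_{i'}\in I}\xi(X_{ij})\,\xi(X_{i'j}), \tag{A.1}$$
where $n_I$ counts the responses in the interval $I$. Reject if, for some coordinate and scale, $V>4\sqrt{n'\wedge N_+}$ in most batches. When $s/\alpha^2$ is the smaller term below, use the first-order test of [19] instead.

**Theorem A.2.** This test runs in polynomial time, and it is powerful if
$$n\ge(\log d)^C\Big[\big(s^k\sqrt{N_+}+(s^kN_+)^{2/3}\big)\wedge s/\alpha^2\Big].$$

**Theorem A.3.** A powerful SQ test exists if $n\ge(\log d)^C\,(s^kN_+\wedge s/\alpha^2)$.

*Proof.* The three theorems are proved in §B.6. □

Note that $N_+=N$ when $r=1$, and $N_+\le N\operatorname{polylog}d$ when $L$ is polylogarithmic.

## B Proof of Main Results

### B.1 The Hard Instances

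Let $K$ be the power of two in $[N,2N)$. Let $M$ be the smaller of $K$ and the least power of two that is at least $2n$. Fix three $C^\infty$ functions on $\mathbb R$:

- a nonzero bump $\chi$, supported in $(0,1)$, with values in $[0,1/2]$;
- a nondecreasing step $J$ from $0$ to $1$, with $J'$ supported in $(0,1)$;
- a function $w$ supported in $(0,1)$, with $|w'|\le1$, $\int w'\chi=0$ and $\int w'\chi^2>0$.

Such a $w$ exists because $\chi'$ and $(\chi^2)'$ are linearly independent.

**A periodic profile.** Fix $a\in[K]^M$, and cut $[0,1]$ into $3K$ equal slots. For each *level* $c=1,\dots,K$ in turn, assign the next slots as follows: one *light* slot, then $K/M$ *heavy* slots owned by each $h$ with $a_h=c$, then one *step* slot.

Let $x\in[0,1]$ be the relative position within a slot. For constants $A$ and $A_0$, define a smooth $2\pi$-periodic function by
$$\Lambda(t)=\begin{cases}A\sigma(c-1+\chi(x))&\text{on light and heavy slots of level }c,\\ A\sigma(c-1+J(x))&\text{on the step slot of level }c,\\ A\sigma K(1-J(t-1))&\text{on }[1,2],\\ -A_0J(t-3)J(6-t)&\text{on }[2,2\pi].\end{cases}$$
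Since $\sigma K\le2$, both $\Lambda$ and $\Lambda'$ are bounded by constants.

Let $W_c=w(x)/(3K)$ on the light slot of level $c$ and zero elsewhere. Let $W_0(t)=J'(t-3)/\|J''\|_\infty$. Extend these functions periodically. They have disjoint supports, and they and their first derivatives are bounded by one.

With $U$ uniform on $[0,2\pi)$, choose $A_0>0$ so that $e^{-1/2}\mathbb E[W_0'(U)\Lambda(U)]=8$. The constant $A$ is chosen in §C.2.

**Two priors.** We use independent random functions $g_1,\dots,g_K$ of one of two kinds.

- *Sign prior.* Let $g_c=\theta_cg$ with uniform signs $\theta_c$. Here $g$ is a real trigonometric polynomial whose first nonzero Hermite coefficient has order $k$. It exists because $\mathbb E[e^{i\ell Z}h_j(Z)]=e^{-\ell^2/2}(i\ell)^j/\sqrt{j!}$, and these sequences in $\ell\in\mathbb Z$ are linearly independent.
- *Rotation prior.* Let $g_c=c_0\cos(G+\theta_c)$ with uniform angles $\theta_c$. Here $G$ is $2\pi\ell$ times the Gaussian distribution function. Completeness of the Fourier basis gives an integer $\ell\ne0$ with $\mathbb E[e^{iG(Z)}h_k(Z)]\ne0$.

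In both cases $g_c$ is entire, has Gaussian mean zero, and has the same law as $-g_c$. We scale so that $|g_c(z)|\le1/2$ for $|\operatorname{Im}z|\le1$. For a constant $c_1>0$, the bound
$$K^{-1}\sum_c\big|\mathbb E[g_c(Z)h_k(Z)]\big|\ge c_1 \tag{B.1}$$
always holds under the sign prior. Under the rotation prior it holds with probability $1-o(1)$ as $K\to\infty$.

**The links.** For $|b|\le1/4$, put
$$\Phi(z,t)=t+b\sin(z)W_0(t)+\sum_{c=1}^Kg_c(z)W_c(t).$$
Since $\partial_t\Phi\in[1/2,3/2]$, the equation $\Phi(z,t)=Lz$ has a unique smooth solution $t(z)$. Define
$$f_b(z)=\Lambda(t(z)).$$
The map $\Phi(z,\cdot)$ fixes the endpoints of every slot. Hence $t(z)$ lies in a given slot modulo $2\pi$ exactly when $Lz$ does.

**Lemma B.1.** Let $T=t(Z)\bmod2\pi$. For every $j\ge0$, the signed measure $\mathbb E[h_j(Z);T\in dt]$ has a density with respect to the law of $U$. This density differs from $\mathbb E[h_j(Z)\partial_t\Phi(Z,t)]$ by at most $10e^{\sqrt j-L}$.

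**Lemma B.2.** There are $b_1=1/8+O(e^{-L})$ and $b_2=O(e^{-L})$ such that the pair $(f_{b_1},f_{b_2})$ satisfies (a) and (b). It also satisfies (c) whenever (B.1) holds.

*Proof.* Given in §C.1 and §C.2. □

We call the alternative with these links the *true model*. We compare it with two models in which $Y=\Lambda(U)+\sigma\epsilon$. In the *null model*, $X$ is independent of $U$. In the *ideal model*, the density of $(X,U)$ relative to the null model is
$$1+\tfrac\alpha8\sin(Z)W_0'(U)+\sum_cg_c(Z)W_c'(U). \tag{B.2}$$

Let $\bar\zeta_j(U)$ be the $j$th Hermite coefficient of (B.2). Let $\zeta_j$ be the $\alpha$-mixture of the densities in Lemma B.1 for the two links. Then
$$\bar\zeta_0=1,\qquad|\bar\zeta_j|\le\tfrac12\quad(j\ge1),\qquad|\zeta_j-\bar\zeta_j|\le Ce^{\sqrt j-L}. \tag{B.3}$$
In particular, the laws of $Y$ in the true and null models differ by $O(e^{-L})$ in total variation.

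**The direction.** Except in §B.5, we use the sign prior and draw $\beta$ uniformly among vectors with exactly $s$ nonzero entries, each $\pm s^{-1/2}$. Let $\rho=\beta^\top\beta'$ for an independent copy $\beta'$. Comparing the hypergeometric overlap of the supports with a binomial gives
$$\mathbb Ee^{s\rho}\le\big(1+\tfrac sd(\cosh1-1)\big)^s\le e.$$
Consequently,
$$\mathbb Ee^{s|\rho|}\le6,\qquad\mathbb E|\rho|^j\le6\,j!/s^j,\qquad\mathbb P(|\rho|>1/2)\le6e^{-s/2}. \tag{B.4}$$

The next lemma measures how well heavy slots conceal light ones.

**Lemma B.3.** Draw $a$ uniformly, $(g_c)$ from either prior, and $\beta$ from any law on the sphere, independently. Put $k_0=k$ for the sign prior and $k_0=1$ for the rotation prior. There are observations $O=(O_1,\dots,O_n)$, with $Y_i$ a fixed function of $(O_i,\epsilon_i)$, for which the following holds.

The likelihood ratio of $(O,X_1,\dots,X_n)$ between the ideal and null mixtures is an orthogonal sum $1+\sum_{(p_0,p)\ne(0,0)}\mathcal L_{p_0,p}$. Given $O$, the term $\mathcal L_{p_0,p}$ is orthogonal to all polynomials in the covariates of degree below $p_0+2p$. Moreover,
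$$\|\mathcal L_{p_0,p}\|^2\le\frac{(n\alpha^2)^{p_0}}{p_0!}\,\kappa^p\,\mathbb E|\rho|^{p_0+2k_0p},\qquad\kappa=\frac{n^2}K\wedge\Big(\frac{8n^3}{K^2}+\frac{n^2}{K^{3/2}}\Big).$$

**Lemma B.4.** Fix $a$, and let $Q$ be the null law of one sample $(X,Y)$. Let $\ell$ and $\bar\ell$ be the true and ideal densities relative to $Q$, with primes denoting a second choice of $(\beta,(g_c))$. Then $\|\ell\|^2+\|\ell-\bar\ell\|^2\le C/\sigma$ in $L^2(Q)$. If $|\rho|\le1/2$, then also
$$|\langle\ell-\bar\ell,\ell'-\bar\ell'\rangle|\le Ce^{-L},\qquad\langle\ell,\ell'\rangle\le1+|\rho|+Ce^{-L}.$$

*Proof.* Given in §C.3 and §C.4. □

### B.2 Proof of Proposition 3.1

Fix $a$. By Lemma B.4 and (B.4), the second moment of the mixture likelihood ratio is
$$\mathbb E\langle\ell,\ell'\rangle^n\le e^{Cne^{-L}}6^{n/s}+6e^{-s/2}(C/\sigma)^n=1+o(1).$$
The total variation distance from the null therefore tends to zero. □

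### B.3 Proof of Theorem 3.2

Draw $a$ uniformly under both hypotheses. We first bound the advantage of the ideal model. Only terms with $p_0+2p\le D$ contribute, and for these
$$(p_0+2kp)!\le2^{p_0}p_0!\,(2kD)^{2kp}.$$
By Lemma B.3 and (B.4), the squared advantage is at most
$$6\sum_{(p_0,p)\ne(0,0)}\Big(\frac{2n\alpha^2}s\Big)^{p_0}\Big(\frac{(2k)^{2k}\kappa}{s_D^2}\Big)^p. \tag{B.5}$$

If $s_D\sqrt K\ge(s_DK)^{2/3}$, then $\kappa\le n^2/K=o(s_D^2)$. Otherwise $n=o((s_DK)^{2/3})$, so both $n^3/K^2$ and $n^2/K^{3/2}$ are $o(s_D^2)$. Since also $n\alpha^2=o(s)$, the sum (B.5) is $o(1)$.

It remains to pass to the true model. Fix $a$, $(g_c)$ and $\beta$, and let $F$ be as in Definition 2.1. Regard $F$ as a function of the covariates, the phases $t_i$ and the noises. Averaging over the noises and the covariate components orthogonal to $\beta$ gives
$$\sum_{j_1+\dots+j_n\le D}F_{\mathbf j}(t_1,\dots,t_n)\prod_ih_{j_i}(Z_i).$$
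Under the null model $Q^n$, we have $\sum_{\mathbf j}\|F_{\mathbf j}\|^2\le\mathbb E_{Q^n}F^2$. The true and ideal expectations of $F$ differ by
$$\sum_{\mathbf j}\mathbb E\Big[F_{\mathbf j}(U_1,\dots,U_n)\Big(\prod_i\zeta_{j_i}(U_i)-\prod_i\bar\zeta_{j_i}(U_i)\Big)\Big].$$
There are at most $(n+1)^D$ indices. By (B.3), the absolute difference is at most
$$(\mathbb E_{Q^n}F^2)^{1/2}\,(n+1)^{D/2}\big[(1+Ce^{\sqrt D-L})^n-1\big].$$
Because $L\ge D\log^2d$ and $n\le d^C$, this is $o(1)\cdot(\mathbb E_{Q^n}F^2)^{1/2}$ uniformly. Averaging over the priors and applying Jensen's inequality completes the proof. □

### B.4 Proof of Theorem 3.3

Fix $a$ and put $p=2\lceil\log d\rceil$. Below, $\|\cdot\|_p$ is the $L^p$ norm over the prior. For a fixed vector $q$ and a random vector $F$ in a Hilbert space, with independent copy $F'$,
$$\mathbb E\langle q,F\rangle^p=\langle q^{\otimes p},\mathbb EF^{\otimes p}\rangle\le\|q\|^p\big(\mathbb E\langle F,F'\rangle^p\big)^{1/2}. \tag{B.6}$$

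Take a query $q$. Let $q^\circ=q-\mathbb E_Qq$ and $v=\|q^\circ\|$. For $0\le c\le K$, set
$$q_c(x)=\mathbb E\big[q^\circ(x,\Lambda(U)+\sigma\epsilon)W_c'(U)\big].$$
Then $\|q_0\|\le v$, and Bessel's inequality gives $\sum_{c\ge1}\|q_c\|^2\le v^2/K$. The true and null means of $q$ differ by
$$\Delta=\tfrac\alpha8\mathbb E[q_0(X)\sin Z]+\sum_{c\ge1}\theta_c\,\mathbb E[q_c(X)g(Z)]+\langle q^\circ,\ell-\bar\ell\rangle.$$

We bound the three terms in turn.

- Two copies of $\sin Z$ have inner product at most $|\rho|$ in absolute value. By (B.4) and (B.6), the first term has $L^p$ norm at most $Cv\alpha\sqrt{p/s}$.
- For $g(Z)$ the corresponding bound is $|\rho|^k$. Apply Khintchine's inequality given $\beta$, then Minkowski's inequality, then (B.6). The second term has norm at most $Cv\sqrt{p/K}\,(p/s)^{k/2}$.
- By Lemma B.4, (B.4) and (B.6), the third term has norm at most
$$v\big[(Ce^{-L})^p+6e^{-s/2}(C/\sigma)^p\big]^{1/(2p)}=v\,d^{-\omega(1)}.$$

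Hence $\|\Delta\|_p=o(v/\sqrt n)$, uniformly in $q$.

Let $\mu_0$ and $\mu$ be the null and true means of $q$. If $\mu_0$ is an invalid answer under the true model, then
$$v^2\le\mu_0(1-\mu_0)\le\mu(1-\mu)+|\Delta|<2n\Delta^2.$$
By Markov's inequality, this has prior probability $(o(1))^p=d^{-\omega(1)}$.

Fix the test's internal randomness, and consider the queries it makes when every answer is the null mean. By a union bound, all these answers are valid under the true model with probability $1-o(1)$. The test then behaves identically under the two hypotheses. □

### B.5 Proof of Theorem 3.4

Let $m=\lfloor d^{(\eta\wedge\delta)/2}\rfloor$ and $\lambda=6\sqrt m/L=o(1)$. The hypothesis on $n$ forces $K\to\infty$.

We are given $n$ samples $(X_i',\vartheta_i)$ as in Assumption 2.3. Draw $a$ uniformly, draw $(g_c)$ from the rotation prior, and take $b=0$. Form $X_i\in\mathbb R^d$ by placing $X_i'$ in coordinates $2,\dots,m+1$ and fresh Gaussians elsewhere. Solve
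$$\Phi(X_{i1},t_i)=L\sqrt{1-\lambda^2}\,X_{i1}+\vartheta_i,$$
and output $Y_i=\Lambda(t_i)+\sigma\epsilon_i$. This takes polynomial time. Inverse-polynomial numerical accuracy suffices because of the added noise.

**Uniform phases.** Given $X_i$, the variable $t_i\bmod2\pi$ has density $\partial_t\Phi(X_{i1},\cdot)$ relative to $U$. The output is therefore the ideal mixture with $\beta=e_1$ and $\alpha=0$. By Lemma B.3, its chi-square divergence from the null mixture is at most $\sum_{p\ge1}\kappa^p$. This is $o(1)$ because $n=o(K^{2/3})$.

**LWE phases.** Put $\beta=(\sqrt{1-\lambda^2},\lambda u,0)$, which is an $s$-sparse unit vector. Modulo $2\pi$, the equation becomes
$$\Phi(X_{i1},t_i)=LZ_i+m^{-C}e_i.$$

Shifting the conditional means of the responses by $\Delta_i$ costs Kullback–Leibler divergence $\sum_i\Delta_i^2/(2\sigma^2)$. For large $C$, we may therefore delete $m^{-C}e_i$ at cost $o(1)$. We may likewise replace $b_2$ by zero in the true model. The remaining discrepancy is that the reduction evaluates $g_c$ at $X_{i1}$ instead of $Z_i$.

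Condition on $u$, $a$ and the covariates. These determine the slot of every sample. For each occupied light slot $c$, let $i(c)$ be its first sample, and put
$$\theta_c'=\theta_c+G(X_{i(c),1})-G(Z_{i(c)}).$$
Leave the other angles unchanged. The angles $\theta_c'$ are again independent and uniform, and they are independent of everything we conditioned on.

Compare the output with the true model built from $\theta'$. The response means agree outside the light slots and at the first sample of each light slot. The expected number of other samples is $O(n^2/K)$, since $LZ\bmod2\pi$ has bounded density.

With probability $1-o(1)$, we have $\max_i|Z_i-X_{i1}|\le C\lambda\sqrt{\log d}$. For each remaining sample, the two solutions $t_i$ then differ by at most $C\lambda\sqrt{\log d}/K$. As $\Lambda$ is $C\sigma K$-Lipschitz on a slot, the means differ by at most $C\sigma\lambda\sqrt{\log d}$. The expected divergence on this event is at most
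$$C\lambda^2(\log d)\,n^2/K=o(m\,d^{-2\eta}\log d)=o(1).$$

By Pinsker's inequality, the output is within $o(1)$ in total variation of a mixture of true models. These lie in $H_1$ with probability $1-o(1)$, by (B.1) and Lemma B.2. A polynomial-time test that is not powerless would thus contradict Assumption 2.3. □

### B.6 Proof of Theorems A.1–A.3

**Theorem A.1.** The regression function $\bar f=\alpha f_1+(1-\alpha)f_2$ is bounded by $B$ and is $BL$-Lipschitz. For a small constant $c$, this function class has a $c$-net in Gaussian $L^1$ of size $e^{O(L)}$. The $s$-sparse unit vectors have a $(c/L)$-net of size $e^{O(s\log d)}$.

Let $\widetilde Y$ be $Y$ clipped at a large constant. For each pair $(F,\beta')$ from the nets, take the empirical mean of $\widetilde Y\,(F(X^\top\beta')-\mathbb EF(Z))$. These variables are bounded and have mean zero under $H_0$. Under $H_1$, we have $\operatorname{Cov}(Y,\bar f(Z))\ge1/B$, so some pair has mean at least $1/(2B)$. Hoeffding's inequality and a union bound finish the proof.

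**The first-order branch.** Suppose that $s/\alpha^2$ is the smaller term, so that $\alpha\ge d^{-C}$. Some coordinate has $|\mathbb E[YX_j]|=\alpha|\beta_j|\ge\alpha/\sqrt s$. Clip $Y$ and $X_j$ symmetrically at $C\sqrt{\log d}$. This preserves half of that mean, and the null mean remains zero. Thresholding the $d$ empirical means, or the corresponding oracle answers, proves this branch of both theorems.

The other branch rests on the following consequence of smoothness.

**Lemma B.5.** Under $H_1$, some step function $\psi_*$ with values $\pm1$ and at most $CN_+$ jumps satisfies $\mathbb E[\psi_*(Y)h_k(Z)]\ge1/(2B)$.

*Proof.* Given in §C.5. □

Restrict $\psi_*$ to $[-R,R)$ and round its jumps to the finest scale. This loses at most $1/(4B)$, because $|Y|\le B+|\epsilon|$ and the signed measure $\mathbb E[h_k(Z);Y\in dy]$ has density at most $1/\sigma$ in absolute value.

Each interval of constancy is now a disjoint union of dyadic intervals, with at most two from each scale. Hence one scale contains a family $\mathcal C$ of at most $CN_+$ intervals with
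$$\sum_{I\in\mathcal C}\big|\mathbb E[h_k(Z);Y\in I]\big|\ge c/\log d.$$

Choose $j$ with $|\beta_j|\ge s^{-1/2}$. We have $\mathbb E[h_k(X_j)\mid Z,Y]=\beta_j^kh_k(Z)$ and $\mathbb E|2R_0\xi(X_j)-h_k(X_j)|\le d^{-k}$. Writing $\mu_I=\mathbb E[\xi(X_j);Y\in I]$ and $p_I=\mathbb P(Y\in I)$, we obtain
$$\sum_{I\in\mathcal C}|\mu_I|\ge\mu_*:=s^{-k/2}(\log d)^{-C}. \tag{B.7}$$
Under $H_0$, every $\mu_I$ is zero.

**Theorem A.2.** Condition on the interval containing each response in a batch. The mean of (A.1) is then
$$\Gamma=\sum_IF(n_I)(\mu_I/p_I)^2,\qquad F(x)=\frac{x(x-1)}{x+n_0}.$$
The conditional variance is at most
$$\sum_I\frac{2n_I^2+4n_I(n_I-1)^2(\mu_I/p_I)^2}{(n_I+n_0)^2}\le\frac{n'}{n_0}+4\Gamma.$$
For integers $x\ge1$, we have $0\le F(x)-F(x-1)\le1$ and $x(F(x)-F(x-1))\le2F(x)$. The leave-one-out Efron–Stein inequality gives $\operatorname{Var}\Gamma\le2\mathbb E\Gamma$. Thus
$$\operatorname{Var}V\le(n'\wedge N_+)+6\,\mathbb EV.$$

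Under $H_0$, $\mathbb EV=0$, so a batch exceeds the threshold with probability at most $1/16$. Under $H_1$, we use
$$\mathbb EF(n_I)=n'(n'-1)p_I^2\,\mathbb E\big[(\operatorname{Bin}(n'-2,p_I)+2+n_0)^{-1}\big].$$
Jensen's inequality, Cauchy–Schwarz and (B.7) yield
$$\mathbb EV\ge n'(n'-1)\sum_{I\in\mathcal C}\frac{\mu_I^2}{n'p_I+3n_0}\ge\frac{c\,n'^2\mu_*^2}{n'\vee N_+}.$$
This exceeds $400\sqrt{n'\wedge N_+}$ once
$$n'\ge C\big(\sqrt{N_+}/\mu_*^2+(N_+/\mu_*^2)^{2/3}\big).$$
By Chebyshev's inequality, a batch then exceeds the threshold with probability at least $15/16$. Majority voting and a union bound over the $O(d\log d)$ choices of coordinate and scale complete the proof.

**Theorem A.3.** For every coordinate and every interval of every scale, query both functions $\mathbf 1\{Y\in I\}(1\pm\xi(X_j))/2$. There are polynomially many queries. The difference of the two answers estimates $\mu_I$ within $2/n+2\sqrt{p_I/n}$.

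Over any $CN_+$ intervals of one scale, the total error is $O(N_+/n+\sqrt{N_+/n})$. This is below $\mu_*/3$ when $n\ge C'N_+/\mu_*^2$. Reject if, for some coordinate and scale, the $CN_+$ largest absolute estimates sum to more than $\mu_*/2$. By (B.7), this test is correct under both hypotheses. □

## C Proof of Lemmas

### C.1 Proof of Lemma B.1

Fix $t$, and put $\Psi(z)=Lz-\Phi(z,t)$. Cauchy's estimate gives $|\Psi'-L|\le1/2$. Let $\varphi$ be the standard Gaussian density. By a change of variables, the required density is
$$2\pi\sum_{z:\ \Psi(z)\in2\pi\mathbb Z}\frac{h_j(z)\varphi(z)\,\partial_t\Phi(z,t)}{\Psi'(z)}=\sum_{\ell\in\mathbb Z}\mathbb E\big[h_j(Z)\,\partial_t\Phi(Z,t)\,e^{i\ell\Psi(Z)}\big].$$
The equality is Poisson summation, which applies because the summand is a Schwartz function of $\Psi(z)$. The term $\ell=0$ is the stated main term.

For $\ell\ne0$, shift the contour by $i\operatorname{sgn}\ell$. On the shifted line,
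$$|e^{i\ell\Psi}|\le e^{-|\ell|(L-1/2)},\qquad|\partial_t\Phi|\le\tfrac32,\qquad|\varphi(z\pm i)|=e^{1/2}\varphi(z).$$
The Hermite addition formula gives
$$\mathbb E|h_j(Z\pm i)|^2=\sum_p\binom jp\frac1{p!}\le e^{2\sqrt j}.$$
Summing over $\ell\ne0$ bounds the error by $10e^{\sqrt j-L}$ for $L\ge3$. □

### C.2 Proof of Lemma B.2

**Condition (a).** On the slots, use the variables $\tau=3Kt$ and $y=3KLz$. The defining equation becomes
$$\tau+\sum_cg_c\big(y/(3KL)\big)\,w(\tau-\tau_c)=y,$$
where $\tau_c$ is the rescaled left endpoint of light slot $c$.

The left side has bounded partial derivatives of orders $1,\dots,r$, and its $\tau$-derivative is at least $1/2$. So $\tau(y)$ has bounded derivatives of those orders. The derivatives of $\Lambda$ with respect to $\tau$ are $O(\sigma)$. Since $\sigma K^r\le2^r$,
$$|f_b^{(j)}|\le C\sigma(KL)^j\le C'L^j\qquad(1\le j\le r).$$
Off the slots, the same argument applies with $\tau=t$ and $y=Lz$.

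Both links equal $0$ when $Lz\bmod2\pi\in[2,3]$, and both equal $-A_0$ when it lies in $[4,5]$. Each event has probability at least $1/10$. This bounds the variance from below.

**Condition (b).** We have $\mathbb E[Z\sin Z]=e^{-1/2}$. For $c\ge1$, we have $\int W_c'\Lambda=0$, because $\int w'=\int w'\chi=0$. Lemma B.1 therefore gives
$$\mathbb E[Zf_b(Z)]=8b+O(e^{-L}).$$
The left side is continuous in $b$. Take $b_1$ and $b_2$ to be the smallest points of $[-1/4,1/4]$ at which it equals $1$ and $0$, respectively.

**Condition (c).** Let $\psi_0(x)=\min(x,1-x)^2$ on $[0,1]$ and zero elsewhere. Define
$$\psi_1(y)=\sum_c\operatorname{sgn}\big(\mathbb E[g_c(Z)h_k(Z)]\big)\,\psi_0\Big(\frac y{A\sigma}-c+1\Big).$$
On the support of $W_0$ we have $\Lambda\le0$, so $\psi_1\circ\Lambda$ vanishes there. By Lemma B.1 and (B.1),
$$\mathbb E[\psi_1(f_b(Z))h_k(Z)]\ge\frac{c_1}{6\pi}\int w'\chi^2-O(e^{-L}).$$
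The function $\psi_1$ is $(A\sigma)^{-1}$-Lipschitz, so adding the noise changes this expectation by at most $1/A$. Choose $A$ large, then $B$ large, and take $\psi=B\psi_1$. □

### C.3 Proof of Lemma B.3

Call a sample *ambiguous* if $U_i$ lies in a light or heavy slot. In that case, $O_i$ records this fact, the level $c_i$ and the relative position $x_i$. For a step slot, $O_i$ records the type, level and position. Otherwise $O_i=U_i$. In every case $O_i$ determines $\Lambda(U_i)$ without reference to $a$.

**Expansion.** All probabilities below refer to the null mixture. The likelihood ratio is the conditional expectation, given $O$ and the covariates, of the product of $n$ factors (B.2).

Expand the product. Let $S_0$ be the set of samples contributing the sine term, and $S$ the set contributing the last term. The resulting summand vanishes unless all samples in $S$ are ambiguous, in which case it equals
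$$\mathbb P(S\text{ all light}\mid O)\prod_{i\in S_0}\tfrac\alpha8W_0'(U_i)\prod_{i\in S}w'(x_i)\cdot\mathbb E_{\beta,g}\Big[\prod_{i\in S_0}\sin Z_i\prod_{i\in S}g_{c_i}(Z_i)\Big].$$

Given $O$, this depends only on the covariates indexed by $S_0\cup S$, and it has mean zero in each of them. Summands with different unions are therefore orthogonal. Summands with the same union have disjoint supports in $O$. Each summand is orthogonal to polynomials of degree below $|S_0|+|S|$.

Let $E_S$ be the event that all samples in $S$ are ambiguous and that each level occurs an even number of times among them. By the symmetry and independence of the $g_c$, the summand vanishes outside $E_S$. Introducing independent copies of $\beta$ and $(g_c)$ bounds its squared norm by
$$\alpha^{2|S_0|}\,\pi(S)\,\mathbb E|\rho|^{|S_0|+k_0|S|},\qquad\pi(S)=\mathbb E\big[\mathbf 1_{E_S}\,\mathbb P(S\text{ all light}\mid O)^2\big].$$
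Group the summands by $|S_0|=p_0$ and $|S|=2p$. It remains to show that $\sum_{|S|=2p}\pi(S)\le\kappa^p$.

**Concealment.** The *source* of an ambiguous sample is "light" with probability $1/2$, and is owner $h\in[M]$ with probability $1/(2M)$. The sources are independent of one another and of $a$. Given the sources, every consistent list of levels has probability $K^{-v}$, where $v$ is the number of light samples plus the number of distinct owners.

Let $\mathcal F$ be generated by $O$ and the sources of the samples outside $S$. On $E_S$, let $q$ be the number of levels occurring exactly twice in $S$.

Suppose first that $M\ge2n$. Starting from the all-light assignment on $S$, give each of these $q$ pairs its own unused owner. There are at least $(M/2)^q$ ways to do so. Each multiplies the posterior weight by $(K/M^2)^q$. Since $M<4n$,
$$\mathbb P(S\text{ all light}\mid\mathcal F)\le(2M/K)^q\le(8n/K)^q.$$
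If $M<2n$, then $M=K$ and the final bound is trivial.

Put $\gamma=1\wedge(8n/K+K^{-1/2})$. Conditional Jensen's inequality gives
$$\pi(S)\le\mathbb E\big[\mathbf 1_{E_S}\mathbb P(S\text{ all light}\mid\mathcal F)^2\big]\le\mathbb E\big[\mathbf 1_{E_S}\mathbf 1\{S\text{ all light}\}\,\gamma^q\big].$$

Now sum over the partition of $S$ into classes of equal level. The levels of light samples are independent and uniform. A class of size two contributes at most $\gamma/K$. A class of size $2j\ge4$ contributes at most
$$K^{1-2j}\le K^{-3j/2}\le(\gamma/K)^j.$$
There are at most $(2p)!$ partitions, so
$$\sum_{|S|=2p}\pi(S)\le\binom n{2p}(2p)!\,(\gamma/K)^p\le\kappa^p.\qquad\square$$

### C.4 Proof of Lemma B.4

Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density, and let $\nu(y)=\mathbb E\varphi_\sigma(y-\Lambda(U))$. For any $t$, restrict this average to $U$ within $\sigma/2$ of $t$. Convexity of $1/x$ and the Lipschitz bound on $\Lambda$ give
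$$\int\frac{\varphi_\sigma(y-\Lambda(t))^2}{\nu(y)}\,dy\le\frac{2\pi}\sigma\sup_{|t'-t|\le\sigma/2}e^{(\Lambda(t')-\Lambda(t))^2/\sigma^2}\le\frac C\sigma.$$
Averaging over $Z$ and the two links yields $\|\ell\|^2\le C/\sigma$. Since $0\le\bar\ell\le3/2$, the first claim follows.

The Hermite expansion of the true density is
$$\ell=\sum_jh_j(Z)\,\mathbb E_Q[\zeta_j(U)\mid Y],$$
and the same formula with $\bar\zeta_j$ gives $\bar\ell$. Also, $\mathbb E[h_j(X^\top\beta)h_{j'}(X^\top\beta')]=\rho^j\mathbf 1\{j=j'\}$. Both remaining claims now follow from (B.3), because $\sum_j2^{-j}e^{2\sqrt j}<\infty$. □

### C.5 Proof of Lemma B.5

Let $\mu(dy)=\mathbb E[h_k(Z);Y\in dy]$. By (c), the density of $\mu$ has $L^1$ norm at least $1/B$. We approximate it within $1/(4B)$ by $H*\varphi_\sigma$, where $H$ is a compactly supported step function with $O(N_+)$ jumps.

This suffices because Gaussian convolution does not increase the number of sign changes [14]. The sign of $H*\varphi_\sigma$ is then the required $\psi_*$.

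We treat each link $f$ separately, with a small constant $\tau>0$. Moving $f(Z)$ by at most $\tau\sigma$ changes its contribution to $\mu$ by at most $\tau$ in $L^1$.

**The bound $O(1/\sigma)$.** Move $f(Z)$ to a uniform point of its cell in a grid of mesh $\tau\sigma$. Since $|f|\le B$, this gives a step function with $O(1/\sigma)$ jumps.

**The bound $O(LN)$.** Each of the following steps costs $O(\tau)$ in $L^1$.

1. Replace $h_k\varphi$ by a compactly supported step function with a constant number of steps.
2. Subdivide these steps into $O(LN)$ intervals of length at most $(\tau\sigma/B)^{1/r}/L$. On each interval, Taylor's theorem gives a polynomial $P$ of degree at most $r$ within $2\tau\sigma$ of $f$. We may take $P$ nonconstant. Replace $f$ by $P$.
3. In each interval, discard the set where $|P'|<(\tau/4)^r\max|P'|$. The Remez inequality [3] states that, for a nonzero polynomial of degree at most $r$, the set where its modulus is below a fraction $x\le1$ of its maximum has relative measure at most $4x^{1/r}$. So we discard a fraction at most $\tau$.
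4. Split the rest of each interval into a constant number of intervals on which $|P'|$ varies by a factor of at most $1+\tau$. On each of these, $P$ is monotone and maps Lebesgue measure to a density within a factor $1+\tau$ of a constant. Replace that density by the constant.

The result is a step function with $O(LN)$ jumps. Choosing $\tau$ small and using the better of the two bounds proves the lemma. □
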